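# On the logarithmic condition for stochastic global optimization on tori of large dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discrete gradient algorithm with Gaussian noise, step $a$ and temperature $\delta(a)\to0$, for lattice energies on the torus $T^d$. It finds the minimal energy per coordinate, uniformly in $d$ over every class of interactions of bounded range and bounded $C^2$ norm, if and only if $\delta(a)|\ln a|\to\infty$. Necessity follows from one smooth ferromagnetic chain. The algorithm orders this chain antiferromagnetically when $a$ and $\delta|\ln a|$ are small and $d$ is exponentially large in $1/\delta$.

## 1 Introduction

Let $F$ be a smooth function on $T^d$ whose gradient is available. One may search for its minimum with the Markov chain

$$X_{n+1}=X_n-a\nabla F(X_n)+\sqrt{a\delta}\,W_n,\qquad X_0=x, \tag{1.1}$$

where the $W_n$ are independent standard Gaussian vectors and $a,\delta>0$ are small. This chain is now usually called the unadjusted Langevin algorithm.

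Veretennikov and Zhizhina (2004) considered a fixed $F\in C^2$ whose critical set has finitely many components. They showed that (1.1) concentrates near the global minima as $a,\delta\to0$, provided that

$$\delta\ge C|\ln a|^{-1} \tag{1.2}$$

with $C$ large. They also conjectured exponential bounds on the error.

Condition (1.2) makes the step exponentially small in $1/\delta$. It arises because the chain is compared with a diffusion over the whole relaxation time of the latter. For functions with several wells, the bounds of Raginsky *et al.* (2017) and of Vempala and Wibisono (2019) lead to a similar restriction. One may suspect that this is only a defect of the method. Indeed, in a fixed dimension Azizian *et al.* (2024) treat $\delta$ proportional to $a$ by large deviations, and for truncated Gaussian noise they recover the Gibbs weights on the logarithmic scale.

In image analysis and statistical physics, however, $F$ is a sum of local terms and $d$ is very large, so one wants to choose $a$ and $\delta$ independently of $d$. Dimension-free bounds on the bias of local or averaged observables were obtained by Durmus and Eberle (2024), Chen *et al.* (2024), and Lacker and Zhou (2025). They assume contraction, convexity or functional inequalities, and do not determine which steps are admissible at low temperature.

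We show that for this problem a logarithmic condition is both sufficient and necessary. In particular, no power law relation between $a$ and $\delta$ works uniformly in the dimension. The failure occurs with exact gradients, for a fixed $C^\infty$ translation invariant interaction, and on a one-dimensional lattice, where the Gibbs measure has no phase transition.

## 2 The idea

The diffusion approximated by (1.1) is reversible, while the chain in general is not. Let $v$ be a 1-periodic potential on the line. To second order in $a$, the chain behaves as if $v$ were tilted by $\frac{a^2}{12}\int_0^1(v')^2v'''$ per period. So an asymmetric barrier between two equally deep wells is crossed a little more readily in one direction than in the other.

A long chain of spins can accumulate this weak force. We build a ferromagnet whose domain walls move across such barriers, and hence drift to the right. Rare, long-lived defects stop the walls, which then form jams. Walls are born in pairs inside the domains, but a pair can disappear at an appreciable rate only if there is free space on its right. In a jam there is no such space. The jams therefore grow until nearly every bond carries a wall, although each wall costs energy. The competing processes are exponentially slow in $1/\delta$, so an exponentially small force is enough. This explains the threshold (1.2).

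Several ingredients are known in other settings. Transport across asymmetric barriers is the ratchet effect; see Reimann (2002). Modified equations for the Euler scheme are studied in Debussche and Faou (2012). Evans *et al.* (1998) showed that a local bias can separate phases in one dimension. Our estimates of transition rates follow Freidlin and Wentzell (1998).

For sufficiency we make the free energy method of Holley (1971) quantitative. We combine the entropy calculation of Vempala and Wibisono (2019) with the canonical path estimate for a box; for the latter see Martinelli (1999).

## 3 The setting of the problem

### 3.1 Assumptions

The length of the circle can be changed by scaling, and we take $T=\mathbb R/3\mathbb Z$. Coordinates are indexed by $(\mathbb Z/N\mathbb Z)^\nu$, so that $d=N^\nu$.

**(A₁)** $F=\sum_i\phi_i$, where $\phi_i$ depends only on the $x_j$ with $|j-i|_\infty\le R$. Here $R\ge1$ is an integer.

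**(A₂)** Each $\phi_i$ is in $C^2$. The function $\phi_i$ and its partial derivatives of order at most two are bounded in absolute value by $L$.

Let $\mathcal F(\nu,R,L)$ be the class of all such $F$, with $N$ arbitrary. Nothing is assumed about the critical points.

### 3.2 Main result

The chain (1.1) has a positive continuous transition density. Its law therefore converges in total variation, from any starting point, to a unique invariant measure $\mu_{a,\delta}$. Put

$$F_\varepsilon=\{x:\ F(x)\ge\min F+\varepsilon d\}.$$

**Theorem 1.** *Fix $\nu\ge1$, and let $\delta(a)\to0$ as $a\to0$. The relation*

$$\lim_{a\to0}\ \sup_{F\in\mathcal F(\nu,R,L)}\mu_{a,\delta(a)}(F_\varepsilon)=0 \tag{3.1}$$

*holds for all $R$, $L$ and $\varepsilon>0$ if and only if $\delta(a)|\ln a|\to\infty$.*

The main part is necessity, which follows from the next result.

**Theorem 2.** *There exist $\phi\in C^\infty(T^4)$ and constants $\gamma,a_0>0$ with the following properties. For $d\ge5$ the function*

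$$F(x)=\sum_{i\in\mathbb Z/d\mathbb Z}\phi(x_{i-1},x_i,x_{i+1},x_{i+2})$$

*has minimum $0$, attained exactly at the two points $\pm(1,\dots,1)$. Suppose that*

$$a\le a_0,\qquad \delta\le\gamma|\ln a|^{-1},\qquad d\ge e^{22\gamma/\delta}.$$

*Then for each $i$, with $\mu_{a,\delta}$-probability at least $1-e^{-\gamma/\delta}$, one of $x_i,x_{i+1}$ is within $1/8$ of $1$ and the other is within $1/8$ of $-1$. Moreover,*

$$\mu_{a,\delta}(F_{\gamma/2})\ge1-2e^{-\gamma/\delta}. \tag{3.2}$$

The interaction does not depend on $a$, $\delta$ or $d$. When $\delta=\gamma/|\ln a|$, the requirement on the dimension is $d\ge a^{-22}$. The interaction is specially constructed, and we make no claim about typical ones.

Sufficiency follows from a bound valid at all times.

**Theorem 3.** *There is $C=C(\nu,R,L)$ such that the following holds. Let $F\in\mathcal F(\nu,R,L)$, $a,\delta\in(0,1/2]$ and $\varepsilon\ge C\delta|\ln\delta|$. For an integer $\ell\ge1$ put $\Lambda=\ell^{2\nu}\exp(C\ell^{\nu-1}/\delta)$. Then for all $n$,*

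$$\sup_x\mathbf P_x(X_n\in F_\varepsilon)\le e^{-\varepsilon d/(2\delta)}+\frac C\varepsilon\Big(\frac1\ell+a\Lambda+e^{-na/\Lambda}\Big). \tag{3.3}$$

For $\nu=1$, take $\ell=\lceil e^{1/\delta}\rceil$, so that $\Lambda\le e^{C'/\delta}$ with $C'=C'(R,L)$. If $\delta\ge(C'+1)/|\ln a|$, we obtain

$$\sup_x\mathbf P_x(X_n\in F_\varepsilon)\le c^{-1}\Big(e^{-c/\delta}+\exp\big(-c\,na\,e^{-1/(c\delta)}\big)\Big),\qquad c=c(R,L,\varepsilon)>0.$$

This is the bound conjectured by Veretennikov and Zhizhina, with constants independent of $d$. It covers their setting, since any single $F\in C^2(T^d)$ belongs to some $\mathcal F(1,d,L)$. By Theorem 2, no such dimension-free bound holds in general when the constant in (1.2) is small.

## 4 Proof of Theorem 2

**1. The interaction.** Put $u(x)=\sin^2\pi x$ and $\eta=1/100$. For an integer $s$, define the *core* $A_s$ and the *well* $B_s$ as the components containing $s$ of the sets $\{u\le1/8\}$ and $\{u<1-\eta/10\}$, respectively.

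Functions on $T$ are also regarded as 3-periodic functions on $\mathbb R$. On $T$ there are three wells, labelled by the *spins* $s\in\{-1,0,1\}$. They are separated by the points $\pm1/2$ and $3/2$, the last of which lies between $1$ and $2\equiv-1$. Fix a smooth partition of unity $(\chi_s)$ on $T$ with $\chi_s=1$ on $B_s$.

An *environment* is a triple of spins $\tau=(l,r,r')$. It will stand for the spins at sites $i-1,i+1,i+2$. Put

$$U_\tau(s)=\mathbf 1(ls=-1)+\mathbf 1(sr=-1)+6\cdot\mathbf 1(s=0).$$

Choose functions $\psi_\tau\in C^\infty(T)$ with these properties:

* $\psi_\tau=U_\tau(s)$ on $B_s$, and $\psi_\tau=33$ near $\pm1/2$.
* Near $3/2$, $\psi_\tau$ equals $1$ if $lr=-1$, equals $26$ if $l=r=r'\ne0$, and equals $33$ otherwise.
* If $(l,r)=(-1,1)$, then $\psi_\tau=\psi$ does not depend on $r'$, and $\psi=1+w$ on $[1,2]$. Here $w\ge0$ is smooth, not identically zero, and compactly supported in $(\sup B_1,3/2)$.
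* If $(l,r)=(1,-1)$, then $\psi_\tau(x)=\psi(-x)$.

The function $\hat\psi_\tau=\psi_\tau-\sum_sU_\tau(s)\chi_s$ vanishes on the wells. Define

$$\begin{aligned}\phi(x_{-1},x_0,x_1,x_2)=u(x_0)&+\gamma\big[6\chi_0(x_0)+\chi_1(x_0)\chi_{-1}(x_1)+\chi_{-1}(x_0)\chi_1(x_1)\big]\\&+\gamma\sum_\tau\chi_l(x_{-1})\chi_r(x_1)\chi_{r'}(x_2)\,\hat\psi_\tau(x_0).\end{aligned}$$

Put $v_\tau=u+\gamma\psi_\tau$. Differentiation gives two properties, in which $C_*$ does not depend on $\gamma$ or $d$.

**(P₁)** We have $|\partial_iF(x)-u'(x_i)|\le C_*\gamma$, and the difference vanishes if $x_i$ is in a well.

**(P₂)** If all $x_j$ with $0<|j-i|\le2$ are in wells, then $\partial_iF(x)=v_\tau'(x_i)$, where $\tau$ is the environment of $i$.

Let $\bar v=u+\gamma(1+\bar w)$, where $\bar w$ is the 1-periodic extension of $w$, and let $f=\bar v'$. We have $\int_0^1(u')^2u'''=0$ and

$$2u'u'''+((u')^2)''=-4\pi^4+12\pi^4\cos4\pi x.$$

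Integration by parts therefore gives

$$\int_0^1f^2f''\,dx=48\pi^5\gamma\int w(x)\sin4\pi x\,dx+O(\gamma^2).$$

On the support of $w$ we have $\sin4\pi x<0$. Hence, for small $\gamma$,

$$\kappa:=-\frac1{24}\int_0^1f^2f''\,dx>0. \tag{4.1}$$

Fix $\gamma\le\eta/200$ so small that (4.1) holds and, for all $\tau$,

$$\gamma|\hat\psi_\tau|\le u/2,\qquad\gamma|\psi_\tau'|\le|u'|/2.$$

This is possible because $\psi'_\tau$ vanishes near the zeros of $u'$. One more smallness condition on $\gamma$ appears in step 3.

Now $\phi$ is at least $u(x_0)/2$ plus $\gamma$ times the square bracket in its definition. Thus $F\ge0$, with equality exactly at $\pm(1,\dots,1)$. Also,

$$F(x)\ge\gamma\,\#\{i:\ \text{one of }x_i,x_{i+1}\text{ is in }B_1\text{ and the other is in }B_{-1}\}. \tag{4.2}$$

*Conventions.* Put

$$\beta=2/\delta,\qquad K=e^{\gamma\beta},\qquad n_*=\lceil e^{(1-\eta)\beta}/a\rceil .$$

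The assumption on $\delta$ is equivalent to

$$a^2\ge1/K. \tag{4.3}$$

All limits in this section are taken as $a\to0$, uniformly in $d$ and in $\beta$ satisfying (4.3). In particular $\beta\to\infty$. A quantity is *negligible* if it is $O(e^{-3\eta\beta/2})$, and it is then $O(e^{-\eta\beta}K^{-100})$. We write $A\lesssim B$ if $A\le K^{o(1)}B$, and $A\approx B$ if also $B\lesssim A$.

Let $v$ be one of the finitely many functions $u,\bar v,v_\tau$. The *$v$-chain* is the process on $\mathbb R$ given by

$$Y_{n+1}=Y_n-av'(Y_n)+\sqrt{2a/\beta}\,W_n .$$

Each such $v$ satisfies $|v'-u'|\le|u'|/2$, and $v'=u'$ on the wells.

**2. Upper bounds for crossings.** Fix an integer $s$. Let $\tilde v=v-v(s)$ on $[s,s+1/2]$, extended continuously by constants on both sides. This function is nondecreasing and has a Lipschitz derivative. We claim that for fixed $z\in(s,s+1/2]$, uniformly in $x\le z$ and $t\ge1$,

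$$\mathbf P_x\Big(\max_{na\le t}Y_n\ge z\Big)\le\big(e^{\beta\tilde v(x)}+t\big)\,e^{-\beta\tilde v(z)+o(\beta)}. \tag{4.4}$$

By continuity of $\tilde v$, it suffices to treat $z<s+1/2$. Fix $\theta\in(0,1)$, put $V=e^{\theta\beta\tilde v}$, and let $P$ be the transition operator. For $x\in[s,z]$, Taylor's formula gives

$$\tilde v(Y_1)-\tilde v(x)\le-a(1-Ca)v'(x)^2+v'(x)\sqrt{2a/\beta}\,W_0+CaW_0^2/\beta .$$

Computing the Gaussian integral, we get

$$PV(x)\le V(x)\exp\big(Ca-\theta(1-\theta-Ca)\beta a\,v'(x)^2\big).$$

On $[s,z]$ we have $v'(x)\ge c(x-s)$. So the exponent is negative unless $(x-s)^2\le C/\beta$, and in that case $V(x)\le C$. For $x\le s$, both $V$ and the map $x\mapsto x-av'(x)$ are nondecreasing, so $PV(x)\le PV(s)\le e^{Ca}$, while $V(x)=1$.

Thus $PV\le V+Ca$ on $(-\infty,z]$, with $C$ depending on $\theta$ and $z$. Optional stopping bounds the probability in (4.4) by $(V(x)+Ct)/V(z)$. Since $\theta<1$ is arbitrary, (4.4) follows. The same proof applies to crossings to the left.

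Put $\epsilon_*=e^{-4\eta\beta/5}$, and note that $\epsilon_*^2$ is negligible. By (4.4),

$$\mathbf P_x\Big(\max_{n\le n_*}Y_n\ge\sup B_s\Big)\le\epsilon_*\qquad\text{for all }x\le\sup A_s, \tag{4.5}$$

and similarly to the left. For a chain started in $A_s$, the following events during the first $n_*$ steps have negligible probability:

**(E₁)** the chain passes both ends of $B_s$;

**(E₂)** the chain leaves $(\inf B_{s-1},\sup B_{s+1})$.

For (E₁), use (4.5) twice with the strong Markov property. The same argument applies to (E₂) unless some step has length at least $1/2$. Since $n_*\le e^{2\beta}$, such a step occurs with probability at most $2e^{2\beta-\beta/(64a)}$.

**3. Lower bounds and return to the cores.** Consider an adapted process

$$Y_{n+1}=Y_n-a\big(v'(Y_n)+\xi_n\big)+\sqrt{2a/\beta}\,W_n,\qquad|\xi_n|\le\xi,$$

where $\xi_n$ is determined by the past and $W_n$ is independent of it. Let $\varphi$ be a Lipschitz path on $[0,t_0]$ with $\varphi(0)=Y_0$, and put $n_0=\lfloor t_0/a\rfloor$. Then

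$$\mathbf P\big(|Y_{n_0}-\varphi(t_0)|\le\eta\big)\ge e^{-\beta S-o(\beta)},\qquad S=\frac14\int_0^{t_0}\big(|\dot\varphi+v'(\varphi)|+\xi\big)^2dt. \tag{4.6}$$

The bound is uniform when $t_0$, $\xi$ and the Lipschitz constant are fixed. It also holds conditionally on the past, from any starting time.

To prove it, shift the $W_n$ to obtain a measure $\mathbf Q$ under which $Y_n-\varphi(na)$ is a centred Gaussian random walk with step variance $2a/\beta$. The event $D$ in (4.6) has $\mathbf Q(D)\to1$, and $\mathbf E_{\mathbf Q}|Y_n-\varphi(na)|^2\le2t_0/\beta$. Hence the relative entropy satisfies

$$H(\mathbf Q|\mathbf P)=\frac\beta4\,\mathbf E_{\mathbf Q}\sum_{n<n_0}a\Big|\frac{\varphi(na+a)-\varphi(na)}a+v'(Y_n)+\xi_n\Big|^2\le\beta(S+o(1)).$$

Now (4.6) follows from $H(\mathbf Q|\mathbf P)\ge-\mathbf Q(D)\ln\mathbf P(D)-\ln2$.

Suppose next that $v=u$, that $\xi=C_*\gamma$, and that $\xi_n=0$ whenever $Y_n$ is in a well. By (P₁), this covers every coordinate of the chain (1.1). With $C_*\ge\max_\tau\|\psi_\tau'\|_\infty$, it also covers every $v$-chain. We claim that, for any initial state,

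$$\mathbf P\Big(Y_n\notin\bigcup_sA_s\Big)\ \text{ is negligible whenever }\ na\ge t_1:=e^{2\eta\beta}. \tag{4.7}$$

Take a small $\zeta>0$ and define a path as follows. If the initial point is within $\zeta$ of a half-integer, move away from that half-integer at speed $\zeta$ until the distance is $\zeta$. After that, follow $\dot\varphi=-u'(\varphi)$. At a time $t_0(\zeta)$ independent of the initial point, the path is within $\eta$ of an integer. Its cost is $S\le C\zeta^2+C\gamma^2t_0(\zeta)$, with $C$ independent of $\zeta$ and $\gamma$. Choose $\zeta$, and then $\gamma$, so that $S\le\eta/2$. This is the last condition on $\gamma$.

By (4.6), each block of $n_0$ steps ends in $\{u\le1/16\}$ with conditional probability at least $e^{-\eta\beta}$. So this set is visited during the $\lfloor t_1/a\rfloor$ steps preceding $n$, except with probability at most $\exp(-e^{\eta\beta}/(2t_0))$. After the first such visit, the process is a $u$-chain as long as it stays in the well. By (4.4), it leaves the core before step $n$ with probability at most

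$$2(e^{\beta/16}+t_1)e^{-\beta/8+o(\beta)}.$$

This proves (4.7).

**4. Transition rates.** For integers $s$ and $s'=s\pm1$, use the $v_\tau$-chain to define

$$c_\tau(s,s')=e^{\eta\beta}\,\mathbf P_s(Y_{n_*}\in A_{s'}).$$

By (4.7) and (E₂), a $v$-chain started in $A_s$ is in $A_{s-1}\cup A_s\cup A_{s+1}$ at step $n_*$, except with negligible probability.

Changing the starting point within $A_s$ changes the law of $Y_{n_*}$ negligibly in total variation. To see this, drive two copies by the same noise for $\lceil\beta^2/a\rceil$ steps. By (4.4), except with negligible probability, both remain in the component of $\{u\le1/4\}$ containing $s$. There $\pi^2\le v''\le2\pi^2$, so their distance falls below $e^{-\beta^2}$. The next Gaussian steps can then be coupled with failure probability at most $e^{-\beta^2}\sqrt{\beta/a}$, which is negligible by (4.3).

We now show that

$$c_\tau(s,s')\approx K^{-b},\qquad b=\psi_\tau\Big(\frac{s+s'}2\Big)-\psi_\tau(s)\in[0,33]. \tag{4.8}$$

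Take $s'=s+1$; the other case is the same. The barrier has height $1+\gamma b$, so the upper bound follows from (4.4) with $z=s+1/2$.

For the lower bound, fix a small $\zeta>0$ and start at any point of $A_s$. Use the following path.

* Follow $\dot\varphi=-v_\tau'(\varphi)$ until the distance to $s$ is at most $\zeta$, and then move at speed $\zeta$ to $s+\zeta$.
* Follow $\dot\varphi=v_\tau'(\varphi)$ up to $s+1/2-\zeta$.
* Move at speed $\zeta$ to $s+1/2+\zeta$, and then follow $\dot\varphi=-v'_\tau(\varphi)$.

At a common time $t_0(\zeta)$, all these paths are within $\eta$ of $s+1$. With $\xi=0$, their cost is at most $1+\gamma b+C\zeta^2$.

For $n_*/2\le kn_0\le n_*-n_0$, consider the event

$$Y_{kn_0}\in A_s,\qquad Y_{(k+1)n_0}\in A_{s+1},\qquad Y_n\in B_{s+1}\ \text{ for }(k+1)n_0\le n\le n_*.$$

These events are disjoint, and there are at least $ce^{(1-\eta)\beta}$ of them. The first condition has probability $1-o(1)$ by (4.5) and (4.7). Applying (4.6) to the second and (4.5) to the third, we see that each event has probability at least $\exp(-\beta(1+\gamma b+C\zeta^2+o(1)))$. On their union $Y_{n_*}\in A_{s+1}$, apart from an event of negligible probability. Since $b\le33$ and $\zeta$ is arbitrary, (4.8) follows.

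**5. The drift caused by discretization.** For $(l,r)=(-1,1)$, put $p=c_\tau(1,2)$ and $q=c_\tau(2,1)$. By (4.8), $p\approx q\approx1$. We prove the finer estimate

$$p-q\ge q/K. \tag{4.9}$$

We construct a subharmonic function for the $\bar v$-chain. Recall that $f=\bar v'$, and put

$$g=f-\frac a2\big(ff'+\beta^{-1}f''\big)+a^2\Big(\frac{f^2f''}{12}+\kappa\Big),\qquad h(x)=Z^{-1}\int_0^x\exp\Big(\beta\int_0^yg\Big)dy,$$

where $Z$ is chosen so that $h(1)=1$. By (4.1), $\int_0^1g=-\kappa a^2$. Using also (4.3), we get

$$h(x+1)=1+h(x)/\vartheta,\qquad\vartheta:=e^{\kappa\beta a^2}\ge1+4/K. \tag{4.10}$$

Let $h_t(x)=\mathbf Eh(x+\sqrt{2t/\beta}\,W_0)$ and $g_t=h_t''/(\beta h_t')$. Then $h_t$ is increasing and $\partial_th_t=\beta^{-1}h_t''$. By the Cole–Hopf transformation, the smooth periodic function $g_t$ solves

$$\partial_tg_t=\beta^{-1}g_t''+2g_tg_t',\qquad g_0=g.$$

Each spatial derivative of $g_t$ is bounded for $0\le t\le a$, uniformly in small $a$ and in $\beta\ge1$. Indeed, put $m_k=\|\partial_x^kg_t\|_\infty$. The maximum principle gives, for the upper derivatives in $t$,

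$$\dot m_0\le0,\qquad\dot m_1\le2m_1^2,\qquad\dot m_k\le C_k\Big(m_1m_k+\sum_{j=2}^{k-1}m_jm_{k+1-j}\Big)\quad(k\ge2),$$

and these inequalities do not involve $\beta$.

Let $\dot y_t=-g_t(y_t)$ with $y_0=x$. Then $h_t(y_t)$ is constant, so $h_a(y_a)=h(x)$. Write $\mathcal D=\partial_t-g_t\partial_x$. At $t=0$,

$$\mathcal Dg=gg'+\beta^{-1}g'',\qquad\mathcal D^2g=3g(g')^2+g^2g''+O(\beta^{-1}),$$

and $\mathcal D^3g_t$ is uniformly bounded for $t\le a$. Taylor's formula gives

$$\frac{x-y_a}a=g+\frac a2\big(gg'+\beta^{-1}g''\big)+\frac{a^2}6\big(3g(g')^2+g^2g''\big)+O(a^2/\beta+a^3).$$

Substitute the definition of $g$. The terms of order $a$ cancel. Up to $O(\beta^{-1})$, the coefficient of $a^2$ is

$$\frac{f^2f''}{12}+\kappa-\frac14(f^2f')'+\frac12f(f')^2+\frac16f^2f''=\kappa .$$

Therefore $y_a\le x-af(x)$ for all $x$ when $a$ is small. It follows that

$$Ph(x)=h_a(x-af(x))\ge h_a(y_a)=h(x).$$

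Since $h$ grows at most exponentially, $h(Y_n)$ is a submartingale.

We have $\int_0^yg=\bar v(y)-\bar v(0)+O(a)$ on $[-1,1]$. Hence $|h|\le e^{-\beta(7/8-o(1))}\le e^{-\beta/2}$ on $A_0$. By (4.10),

$$h\le1+e^{-\beta/2}\ \text{ on }A_1,\qquad h\le-(1+3/K)\ \text{ on }A_{-1},\qquad\sup h=\frac\vartheta{\vartheta-1}\le K.$$

Let $\bar p$ and $\bar q$ be the probabilities that the $\bar v$-chain started at $0$ is, at step $n_*$, in $A_1$ and in $A_{-1}$, respectively. The inequality $\mathbf E_0h(Y_{n_*})\ge0$ yields

$$\bar p\ge(1+3/K)\,\bar q-O(e^{-\eta\beta}K^{-99}).$$

The potentials $\bar v$ and $v_\tau$ coincide on $(\inf B_1,\sup B_2)$. A trajectory from $1$ to $A_2$, or from $2$ to $A_1$, that leaves this interval belongs to (E₁) or (E₂). By periodicity of $\bar v$, the differences $\bar p-e^{-\eta\beta}p$ and $\bar q-e^{-\eta\beta}q$ are therefore negligible. Thus $p\ge(1+3/K)q-O(K^{-99})$, which gives (4.9).

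**6. Reduction to a spin system.** Start (1.1) from $\mu_{a,\delta}$, and let $\sigma_i$ be the spin nearest to the coordinate $X_0^i$. Since $\mu_{a,\delta}$ is unique, the law of $\sigma$ is translation invariant. Let $\sigma^{i,s}$ denote $\sigma$ with $\sigma_i$ replaced by $s$ modulo 3, and put

$$\mathcal LG(\sigma)=\sum_i\ \sum_{s=\sigma_i\pm1}c_{\tau_i}(\sigma_i,s)\big(G(\sigma^{i,s})-G(\sigma)\big),\qquad\tau_i=(\sigma_{i-1},\sigma_{i+1},\sigma_{i+2}).$$

We claim that if $G$ depends only on $\sigma_0,\dots,\sigma_{M-1}$ and $M+4\le d$, then

$$|\mathbf E\,\mathcal LG(\sigma)|\le CM^3K^{-100}\|G\|_\infty . \tag{4.11}$$

Consider the window of sites $-2,\dots,M+1$. By stationarity and (4.7), all its coordinates are initially in cores, except with probability $O(Me^{-3\eta\beta/2})$. Condition on such an $X_0$.

Call a site $i$ of the window *active* if the $u$-chain started at $X_0^i$, and driven by the $i$-th component of the noise, leaves its well within $n_*$ steps. These events are conditionally independent. By (4.5), each has probability at most $2\epsilon_*$. So two or more sites are active with probability at most $CM^2\epsilon_*^2$. By (P₁), an inactive coordinate of $X$ coincides with its $u$-chain up to step $n_*$, whatever the other coordinates do.

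For $0\le i<M$, let $Y^i$ be the $v_{\tau_i}$-chain with the same initial point and noise as $X^i$. Let $s_i$ be the spin nearest to $Y^i_{n_*}$, and let $\sigma'$ be the spin configuration of $X_{n_*}$. If at most one site is active, (P₁) and (P₂) show that $X^i=Y^i$ modulo 3 up to step $n_*$, for all $0\le i<M$. At most one of these spins changes, so

$$G(\sigma')-G(\sigma)=\sum_{i=0}^{M-1}\big(G(\sigma^{i,s_i})-G(\sigma)\big).$$

In all cases both sides are bounded by $2M\|G\|_\infty$. By step 4, the conditional expectation of the right side is

$$e^{-\eta\beta}\mathcal LG(\sigma)+O\big(M\|G\|_\infty e^{-3\eta\beta/2}\big).$$

The left side has expectation zero by stationarity. Also $|e^{-\eta\beta}\mathcal LG|\le2M\|G\|_\infty$ everywhere. Adding the contributions of the exceptional events and multiplying by $e^{\eta\beta}$ gives (4.11).

**7. The jam.** Bond $i$ joins sites $i$ and $i+1$. Put

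$$\omega_i=\mathbf 1(\sigma_i\sigma_{i+1}=-1),\qquad\alpha_i=\mathbf 1(\sigma_i\sigma_{i+1}=1).$$

We say that bond $i$ carries a *wall* if $\omega_i=1$. By (4.8), the moves of $\mathcal L$ at site $i$ are as follows.

| Move | Condition | Rate |
|---|---|---|
| a wall hops from bond $i-1$ to bond $i$ | $\omega_{i-1}\alpha_i=1$ | $p$ |
| a wall hops from bond $i$ to bond $i-1$ | $\alpha_{i-1}\omega_i=1$ | $q$ |
| two walls are born | $\alpha_{i-1}\alpha_i\alpha_{i+1}=1$ | $\approx K^{-26}$ |
| two walls disappear | $\omega_{i-1}\omega_i\alpha_{i+1}=1$ | $\approx K^{-24}$ |
| $0$ changes to $\pm1$ | $\sigma_i=0$ | $\approx K^{-27}$ |
| $\pm1$ changes to $0$ | $\sigma_i\ne0$ | $\gtrsim K^{-33}$ and $\lesssim K^{-31}$ |
| any other change of sign | | $\lesssim K^{-31}$ |

The hopping rates are exactly the same for both kinds of wall, because the potentials for $(l,r)=(-1,1)$ and $(1,-1)$ are mirror images.

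Put $M=\lceil K^{10}\rceil$. Since $d\ge K^{11}$, we have $M+4\le d$. We apply (4.11) to four functions. In each case its right side is $O(K^{-60})$.

*(a) Zeros are rare.* Take $G=\mathbf 1(\sigma_0=0)$, and put $p_0=\mathbf EG$. Then $K^{-27}p_0\lesssim K^{-31}$, so

$$p_0\lesssim K^{-4}.$$

*(b) A long interval contains a zero.* Let $G$ be the indicator that none of $\sigma_0,\dots,\sigma_{M-1}$ is zero. When $G=1$, it jumps to $0$ at rate $\gtrsim MK^{-33}$. It can jump to $1$ only when there is exactly one zero, and then at rate $\lesssim K^{-27}$. Hence

$$\mathbf P(\text{no zero among }\sigma_0,\dots,\sigma_{M-1})\lesssim K^{-4}.$$

*(c) Zeros block the current.* Let $m$ be the position of the first zero among $\sigma_0,\dots,\sigma_{M-1}$, and put $G=\sum_{0\le j<m}\omega_j$. If there is no zero, put $G=0$.

Hops do not change the zeros, and no hop occurs at site $m$. So hops at sites $1,\dots,M-1$ preserve $G$. If the interval contains a zero, a hop at site $0$ changes $G$ by $+1$ or $-1$, according as it is to the right or to the left. All other moves contribute $\lesssim M^2K^{-24}\approx K^{-4}$ to $|\mathcal LG|$. Using (b), we obtain

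$$J:=p\,\mathbf E\,\omega_{-1}\alpha_0-q\,\mathbf E\,\alpha_{-1}\omega_0\lesssim K^{-4}.$$

Put $y=\mathbf E\,\omega_{-1}\alpha_0$. By translation invariance,

$$\mathbf E\,\alpha_{-1}\omega_0\le\mathbf E(1-\omega_{-1})\omega_0=\mathbf E\,\omega_{-1}(1-\omega_0)\le y+p_0 .$$

Thus $(p-q)y\le J+qp_0$. Now (4.9) gives

$$y\lesssim K^{-3},\qquad\mathbf E\,\alpha_{-1}\omega_0\lesssim K^{-3}.$$

*(d) Domains are rare.* Take $G=\omega_0$. Hops at sites $0$ and $1$ contribute $J$ and $-J$ to $\mathbf E\mathcal LG$, and so they cancel. The move in the fourth row of the table requires a wall followed by an aligned bond, which has probability $y$. Therefore

$$K^{-26}\,\mathbf E\,\alpha_0\alpha_1\alpha_2\lesssim K^{-24}y+K^{-27},$$

and by (c), $\mathbf E\,\alpha_0\alpha_1\alpha_2\lesssim K^{-1}$.

**8. Conclusion.** For every spin configuration,

$$1-\omega_0\le\alpha_0\alpha_1\alpha_2+\alpha_0\omega_1+\alpha_1\omega_2+\sum_{j=0}^3\mathbf 1(\sigma_j=0).$$

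By step 7, $\mathbf P(\omega_0=0)\lesssim K^{-1}$. Together with (4.7), this shows that for small $a$, one of $x_0,x_1$ is in $A_1$ and the other is in $A_{-1}$, except with probability at most $K^{-1/2}=e^{-\gamma/\delta}$. Each core lies within $1/8$ of its centre, and the same statement holds for every bond by translation invariance.

By Markov's inequality, more than half of the bonds are exceptional with probability at most $2e^{-\gamma/\delta}$. So (3.2) follows from (4.2). $\diamond$

## 5 Proofs of Theorems 3 and 1

In this section constants depend only on $\nu$, $R$ and $L$. Put $\beta=2/\delta$, and let $\mu$ be the Gibbs measure, with density proportional to $e^{-\beta F}$. Densities are taken with respect to the uniform probability measure $\lambda$. Write

$$H(\rho|\mu)=\int\ln(\rho/\mu)\,d\rho,\qquad I(\rho|\mu)=\int|\nabla\ln(\rho/\mu)|^2d\rho .$$

**1. Entropy dissipation.** Interpolate (1.1) by

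$$d\widetilde X_t=-\nabla F(\widetilde X_{a\lfloor t/a\rfloor})\,dt+\sqrt\delta\,dW_t ,$$

where $W_t$ is a Wiener process. For $t>0$ the law $\rho_t$ of $\widetilde X_t$ has a smooth positive density. Between grid times,

$$\partial_t\rho_t=\beta^{-1}\Delta\rho_t+\operatorname{div}(\rho_tb_t),\qquad b_t(y)=\mathbf E\big[\nabla F(\widetilde X_{a\lfloor t/a\rfloor})\mid\widetilde X_t=y\big].$$

By (A₁) and (A₂), $|\nabla F|^2\le Cd$, and the Hessian of $F$ has operator norm at most $C$. Hence $\int|b_t-\nabla F|^2d\rho_t\le Cad$. Put $H_t=H(\rho_t|\mu)$ and $I_t=I(\rho_t|\mu)$. Integration by parts and Young's inequality give

$$\dot H_t=-\frac{I_t}\beta-\int(b_t-\nabla F)\cdot\nabla\ln\frac{\rho_t}\mu\,d\rho_t\le-\frac{I_t}{2\beta}+C\beta ad. \tag{5.1}$$

**2. Marginals.** For every set $S$ of sites and every $t\ge1$, the marginals on $S$ satisfy

$$H(\rho_t^S|\mu^S)\le C\beta|S|. \tag{5.2}$$

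To see this, use Girsanov's theorem to remove the drift of the coordinates in $S$ during $[t-1,t]$. The resulting measure $\mathbf Q$ satisfies $H(\mathbf P|\mathbf Q)\le C\beta|S|$. Under $\mathbf Q$, the density of $\widetilde X_t^S$ is at most $(C/\sqrt\delta)^{|S|}$. On the other hand, changing $x_S$ changes $F$ by at most $C|S|$, so the density of $\mu^S$ is at least $e^{-C\beta|S|}$. These three bounds give (5.2).

**3. Boxes.** If $N>\ell$, represent the lattice coordinates by $0,\dots,N-1$. Let $S$ consist of the sites having some coordinate congruent modulo $\ell$ to one of $0,\dots,2R-1$. Then $|S|\le Cd/\ell$. The complement of $S$ is a union of boxes with sides at most $\ell$, and no $\phi_i$ involves two of them. If $N\le\ell$, let $S$ be empty and regard the whole lattice as one box. In both cases, the conditional law of $\mu$ given $x_S$ is a product over the boxes.

Let $\mu_B$ be one factor, on a box with $m\le\ell^\nu$ sites ordered lexicographically. For configurations $x,y$ in the box, a site $j$ and $s\in T$, put

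$$z=(y_{<j},s,x_{>j}),\qquad z'=(x_{\le j},y_{>j}).$$

At most $C\ell^{\nu-1}$ of the $\phi_i$ involve $j$ or involve sites on both sides of $j$. Hence

$$\mu_B(x)\mu_B(y)\le e^{C\beta\ell^{\nu-1}}\mu_B(z)\mu_B(z').$$

Changing one coordinate at a time, we have for smooth $G$

$$|G(x)-G(y)|^2\le Cm\sum_j\int_T|\partial_jG(z)|^2ds .$$

Integration against $\mu_B\otimes\mu_B$ gives

$$\operatorname{Var}_{\mu_B}G\le Cm\,e^{C\beta\ell^{\nu-1}}\int|\nabla G|^2d\mu_B. \tag{5.3}$$

The uniform measure satisfies the logarithmic Sobolev inequality $H(\cdot|\lambda)\le CI(\cdot|\lambda)$, with a constant independent of $m$. Since $|\ln\mu_B|\le C\beta m$ and $|\nabla\ln\mu_B|^2\le C\beta^2m$, it follows that

$$H(\rho|\mu_B)\le CI(\rho|\mu_B)+C\beta^2m. \tag{5.4}$$

We use the following standard fact (Bakry *et al.* (2014), Proposition 5.1.3). Suppose that a measure satisfies $H\le c_1I+c_2$ for all probability densities, and a Poincaré inequality with constant $c_3$. Then it satisfies $H\le\big(c_1+(c_2+2)c_3/4\big)I$. By (5.3) and (5.4),

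$$H(\rho|\mu_B)\le\frac\Lambda{2\beta}\,I(\rho|\mu_B),$$

provided that the constant in the definition of $\Lambda$ is large enough.

This inequality passes to products with the same constant. Apply it conditionally on $x_S$, and use the chain rule for entropy together with (5.2). We obtain

$$H_t\le\frac{C\beta d}\ell+\frac\Lambda{2\beta}I_t,\qquad t\ge1. \tag{5.5}$$

**4. Proof of Theorem 3.** By (5.2), $H_1\le C\beta d$. Then (5.1), (5.5) and Gronwall's inequality give

$$H_t\le C\beta d\,\big(1/\ell+a\Lambda+e^{-t/\Lambda}\big),\qquad t\ge1. \tag{5.6}$$

On a cube of side $\delta$ around a global minimum, $F\le\min F+Cd\delta$. Hence $\mu(F_\varepsilon)\le(C/\delta)^de^{-\beta\varepsilon d}$. Put $\theta=\beta\varepsilon d/4$. The assumption on $\varepsilon$ ensures that $\theta\ge1$ and $\mu(F_\varepsilon)\le e^{-2\theta}$. The variational inequality for entropy gives

$$\theta\,\rho_t(F_\varepsilon)\le H_t+\ln\big(1+e^\theta\mu(F_\varepsilon)\big)\le H_t+e^{-\theta}.$$

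With (5.6), this proves (3.3) for $na\ge1$. If $na<1$ and $\varepsilon\le2L$, the right side of (3.3) exceeds $1$ when $C$ is large. If $\varepsilon>2L$, the set $F_\varepsilon$ is empty. $\diamond$

**5. Proof of Theorem 1.** Suppose that $\delta(a)|\ln a|\to\infty$. Then $a\Lambda\to0$ for each fixed $\ell$. In (3.3), let first $n\to\infty$, then $a\to0$, and then $\ell\to\infty$. This gives (3.1).

Conversely, suppose that $\delta(a)|\ln a|\le D$ along a sequence $a\to0$. Take $F$ and $\gamma$ from Theorem 2, and put $k=\max(1,D/\gamma)$. The chain for $kF$ with parameters $(a,\delta)$ is the chain for $F$ with parameters $(ka,\delta/k)$. The latter parameters satisfy the assumptions of Theorem 2 for all small $a$ in the sequence.

Put a copy of $kF$ on each line of $(\mathbb Z/N\mathbb Z)^\nu$ parallel to the first axis, with $N\ge e^{22k\gamma/\delta}$. The sum has minimum zero and belongs to $\mathcal F(\nu,2,L)$ for a fixed $L$. The lines evolve independently. By Theorem 2, (4.2) and Markov's inequality, the stationary energy is at least $k\gamma d/2$ with probability at least $1-2e^{-k\gamma/\delta}$. So for $\varepsilon=k\gamma/2$, the supremum in (3.1) tends to $1$ along the sequence. $\diamond$

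## References

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and geometry of Markov diffusion operators*. Cham, Springer.

Chen, Y., Cheng, X., Niles-Weed, J., and Weare, J. (2024). Convergence of unadjusted Langevin in high dimensions: delocalization of bias. arXiv:2408.13115.

Debussche, A. and Faou, E. (2012). Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.*, **50**, 1735-1752.

Durmus, A. and Eberle, A. (2024). Asymptotic bias of inexact Markov chain Monte Carlo methods in high dimension. *Ann. Appl. Probab.*, **34**, 3435-3468.

Evans, M. R., Kafri, Y., Koduvely, H. M., and Mukamel, D. (1998). Phase separation in one-dimensional driven diffusive systems. *Phys. Rev. Lett.*, **80**, 425-429.

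Freidlin, M. I. and Wentzell, A. D. (1998). *Random perturbations of dynamical systems*, 2nd edition. New York, Springer.

Holley, R. (1971). Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, **23**, 87-99.

Lacker, D. and Zhou, F. (2025). A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo. arXiv:2509.08619.

Martinelli, F. (1999). Lectures on Glauber dynamics for discrete spin models. *Lecture Notes in Math.*, **1717**, 93-191. Berlin, Springer.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *Proc. Mach. Learn. Res.*, **65**, 1674-1703.

Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports*, **361**, 57-265.

Vempala, S. S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. arXiv:1903.08568.

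Veretennikov, A. Yu. and Zhizhina, E. A. (2004). On stochastic algorithms for the global optimization problem on a torus.
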